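# SHARP COMPLEXITY THRESHOLDS FOR MULTIPLIERS AND TRADE-OFFS IN MULTIOBJECTIVE FRACTIONAL PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

Consider a multiobjective linear fractional program on a polytope, with denominators between $1$ and $\kappa$ and with the number of objectives part of the input. It always has an efficient solution whose parametric multipliers all equal $1$, and one from which no move gains more in total than it loses. For all fixed rational $\kappa>1$ and $R\ge1$, we determine the complexity of meeting either requirement up to a factor $R$, to a given accuracy. Finding a solution with multipliers in $[1,R]$ is PPAD-complete for $R<\kappa$ and polynomial for $R\ge\kappa$. Finding one with total trade-off at most $R$ is NP-hard for $R<\kappa$, PPAD-complete under Turing reductions for $\kappa\le R<\kappa^2$, and polynomial for $R\ge\kappa^2$. With a fixed number of objectives, the trade-off problem is polynomial for every $R>1$.

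*AMS 2010 Subject Classification:* 90C32, 90C29, 90C46, 68Q17

*Keywords:* Multiobjective fractional programming; Proper efficiency; Lagrange multipliers; PPAD

## 1. Introduction

We study the problem

$$(\mathrm P)\qquad \inf_{x\in K}\ F(x)=\left(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_p(x)}{g_p(x)}\right),$$

where $K$ is a nonempty convex subset of a Banach space, the $f_i$ are convex, the $g_i$ are concave, and $1\le g_i\le\kappa$ on $K$. After each pair $(f_i,g_i)$ is rescaled, $\kappa$ is the largest factor by which a denominator varies. A point $\bar x\in K$ is *efficient* if no $y\in K$ satisfies $F(y)\le F(\bar x)$ and $F(y)\ne F(\bar x)$.

Efficiency is guaranteed by the multiplier rule

$$0\in\partial\Big(\sum_{i=1}^p\lambda_i\big(f_i-F_i(\bar x)g_i\big)+\delta_K\Big)(\bar x),\qquad \lambda_i\ge1, \tag{1}$$

where $\delta_K$ is the indicator function of $K$. The rule can fail at an efficient point. Moustaid, Laghdir, Dali and Rikouane [15] therefore describe efficiency by sequences of multipliers, in the spirit of Thibault [20]. They also derive a rule of type (1) under a constraint qualification [15, Theorem 5.3]. That qualification asks for a feasible point improving every ratio, so it cannot hold at an efficient solution.

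This leaves a basic question: which efficient solutions with a finite certificate can be found, and how large must their multipliers be? The size matters because it bounds the trade-offs between objectives, which are the subject of proper efficiency [9, 10].

We say that $\bar x$ has *trade-off at most $R$* if the total gain of every feasible move is at most $R$ times its total loss. For $R=1$ this means minimizing a sum of ratios, which is NP-hard [8, 13]. At the other extreme, efficient solutions of linear fractional problems on polytopes can be computed by linear programming (see [19] for methods and references). They all have finite trade-off [4]. Malivert [12] and Yen and Phuong [21] described them by monotone affine variational inequalities, and this description leads to the bounds $\kappa$ for the multipliers and $\kappa^2$ for the trade-off.

Our aim is to show that these two bounds are exactly the limits of polynomial-time computation, unless PPAD problems are solvable in polynomial time. For linear data on a polytope, with $p$ and the accuracy part of the input, we prove the following for all fixed rational $\kappa>1$ and $R\ge1$.

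| | $R<\kappa$ | $\kappa\le R<\kappa^2$ | $R\ge\kappa^2$ |
|---|---|---|---|
| Multipliers in $[1,R]$ | PPAD-complete | polynomial | polynomial |
| Trade-off at most $R$ | NP-hard | PPAD-complete (Turing reductions) | polynomial |

The new content lies in the hardness results, which reach the thresholds for every $\kappa$. We know of no earlier hardness result of this kind for $R>1$. Trade-offs are measured here by sums; we make no hardness claim for Geoffrion's constant, which is defined by maxima.

Section 2 fixes the definitions and states the results we quote. Section 3 contains the algorithms, including one for a fixed number of objectives. Sections 4 and 5 prove the hardness results for multipliers and for trade-offs. An example closes the paper.

## 2. Preliminaries

For $R\ge1$ put $\psi_R(s)=\max\{s,Rs\}$, and for $d\in\mathbb R^p$ put

$$\Psi_R(d)=\sum_i\psi_R(d_i)=R|d^+|_1-|d^-|_1=\max_{\lambda\in[1,R]^p}\sum_i\lambda_id_i .$$

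The function $\Psi_R$ is sublinear, nondecreasing and $R$-Lipschitz for $|\cdot|_1$. For $x,y\in K$ write

$$t_i(x,y)=f_i(y)-F_i(x)g_i(y)=g_i(y)\big(F_i(y)-F_i(x)\big).$$

**Definition 2.1.** Let $\varepsilon\ge0$. A point $x\in K$ is

i) *$(R,\varepsilon)$-certified* if there is $\lambda\in[1,R]^p$ with $\sum_i\lambda_it_i(x,y)\ge-\varepsilon$ for all $y\in K$;

ii) *$(R,\varepsilon)$-proper* if $\Psi_R(F(y)-F(x))\ge-\varepsilon$ for all $y\in K$.

For $\varepsilon=0$, i) is the rule (1) with $\lambda_i\le R$, and ii) says that the trade-off is at most $R$. An $(R,0)$-proper point is efficient, and it is properly efficient in Geoffrion's sense with constant $(p-1)R$.

**Lemma 2.2.** *If $x$ is $(R,\varepsilon)$-certified, then $\Psi_R(t(x,y))\ge-\varepsilon$ for all $y\in K$, and $x$ is $(\kappa R,\varepsilon)$-proper.*

*Proof.* The first assertion follows from the formula for $\Psi_R$ as a maximum. The second follows from $\psi_R(gs)\le\psi_{\kappa R}(s)$ for $1\le g\le\kappa$. □

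A *linear instance* consists of a nonempty polytope $K$, given by rational inequalities, and rational affine functions $f_i,g_i$ with $1\le g_i\le\kappa$ on $K$. Given a linear instance and a rational $\varepsilon>0$ in binary,

- $\mathrm{MULT}(\kappa,R)$ asks for an $(R,\varepsilon)$-certified point and its multipliers;
- $\mathrm{TRADE}(\kappa,R)$ asks for an $(R,\varepsilon)$-proper point.

Adding a multiple of $g_i$ to $f_i$ changes neither problem. Hence the sign of the numerators is immaterial for linear instances.

We say that a search problem is *in PPAD* if it reduces in polynomial time to a PPAD-complete problem [16]. We do not require that all its solutions be efficiently recognizable. Such a problem is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$ [14].

An instance of *Pure-Circuit* consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. A solution assigns $0$, $1$ or $\bot$ to every node, subject to the following rules.

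- NOR, with inputs $u,v$ and output $w$: if both inputs are $0$, then $w$ is $1$; if some input is $1$, then $w$ is $0$.
- PURIFY, with input $u$ and outputs $v,w$: at least one output lies in $\{0,1\}$; if $u$ lies in $\{0,1\}$, both outputs equal $u$.

**Theorem 2.3.** ([5]) *Every instance of Pure-Circuit has a solution, and finding one is PPAD-complete.*

We may assume that each node is an input of at most one gate, since a node can be copied through a tree of PURIFY gates.

The next statement is the hardness of label cover.

**Theorem 2.4.** ([1, 2, 17]) *For every $\gamma>0$ there are finite sets $L,L'$ and a polynomial-time map with the following properties. It sends a 3-CNF formula $\varphi$ to a bipartite graph with edge set $E\neq\emptyset$ and to maps $\pi_e:L\to L'$ $(e\in E)$. Label left vertices by $L$ and right vertices by $L'$, and call $e=(v,v')$ satisfied if $\pi_e$ sends the label of $v$ to that of $v'$. If $\varphi$ is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most $\gamma|E|$ edges.*

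**Theorem 2.5.** ([7]) *Consider self-maps $T$ of rational polytopes that are computable exactly in polynomial time at rational points and have Lipschitz constants of polynomial bit size. Given a rational $\delta>0$ in binary, finding $x$ with $\|T(x)-x\|\le\delta$ is in PPAD.*

## 3. Bounded multipliers without constraint qualification

For linear data, the game in the next proof is the variational inequality of [12, 21] with equal weights.

**Theorem 3.1.** *Let $K$ be weakly compact, and let $f_i\ge0$ and $-g_i$ be convex and lower semicontinuous on $K$. Then some $\bar x\in K$ satisfies (1) with $\lambda_i=g_i(\bar x)$. This point is $(\kappa,0)$-certified and $(\kappa^2,0)$-proper. For a linear instance, such a point is obtained from one linear program of polynomial size.*

*Proof.* The function

$$\Phi(x,y)=\sum_i\big(f_i(x)g_i(y)-f_i(y)g_i(x)\big)$$

is convex and weakly lower semicontinuous in $x$, and $\Phi(y,x)=-\Phi(x,y)$. By the minimax theorem [18],

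$$\min_x\max_y\Phi(x,y)=\max_y\min_x\Phi(x,y)\le\max_y\Phi(y,y)=0 .$$

A minimizer $\bar x$ thus satisfies $\sum_ig_i(\bar x)t_i(\bar x,y)=-\Phi(\bar x,y)\ge0$ for all $y\in K$. Now apply Lemma 2.2.

For a linear instance with $K=\{y:Ay\le b\}$, write $\Phi(x,y)=c(x)^{\top}y+d(x)$ with $c,d$ affine. By duality, the required points are the $x$-components of the solutions of

$$Ax\le b,\qquad \pi\ge0,\qquad A^{\top}\pi=c(x),\qquad b^{\top}\pi+d(x)\le0. \qquad\square$$

**Proposition 3.2.** *Every linear instance has a $(1,0)$-proper point and a $(1,0)$-certified point. The problem $\mathrm{MULT}(\kappa,R)$ is in PPAD for $R\ge1$, and $\mathrm{TRADE}(\kappa,R)$ is in PPAD for $R\ge\kappa$.*

*Proof.* A minimizer of $\sum_iF_i$ is $(1,0)$-proper.

Put $V(x)=\sum_i(\nabla f_i-F_i(x)\nabla g_i)$, so that $\sum_it_i(x,y)=V(x)^{\top}(y-x)$. Let $T(x)$ be the Euclidean projection of $x-V(x)$ onto $K$. It is computable in polynomial time [11]. Since $g_i\ge1$, its Lipschitz constant has polynomial bit size.

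If $\|T(x)-x\|\le\delta$, the projection inequality gives

$$V(x)^{\top}(y-x)\ge-\delta\big(\operatorname{diam}K+\|V(x)\|\big)\qquad(y\in K).$$

Brouwer's theorem, Theorem 2.5 and Lemma 2.2 give the remaining assertions. □

When $p$ is fixed, the variation of the denominators is no obstacle to small trade-offs. The proof discretizes the ordering argument behind Ekeland's principle [6].

**Theorem 3.3.** *For fixed $p$ and fixed rational $R>1$, an $(R,\varepsilon)$-proper point of a linear instance can be found in time polynomial in the size of the instance and in $\log(1/\varepsilon)$, whatever the value of $\kappa$.*

*Proof.* Let $U=F(K)+\mathbb R^p_+$. Testing whether $\nu\in U$ is the linear feasibility problem $x\in K$, $f_i(x)\le\nu_ig_i(x)$.

Take an integer $D>\varepsilon$ of polynomial bit size that bounds the $\ell^1$-diameter of $F(K)$. Set

$$n=\lceil\log_2(D/\varepsilon)\rceil,\qquad \eta=\frac{R-1}{n},\qquad R_k=1+k\eta,\qquad r_k=2^{-k}D .$$

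We construct $\nu^0,\dots,\nu^n\in U$ such that

$$\Psi_{R_k}(\nu-\nu^k)\ge-r_k\qquad(\nu\in U). \tag{2}$$

For $\nu^0$ take the value of $F$ at a vertex of $K$. Given $\nu^k$, let

$$N_k=\{\nu\in U:\Psi_{R_{k+1}}(\nu-\nu^k)\le0\}.$$

We have $\Psi_{R_{k+1}}(d)=\Psi_{R_k}(d)+\eta|d^+|_1$. By (2), every $d\in N_k-\nu^k$ therefore satisfies $|d^+|_1\le r_k/\eta$ and $|d^-|_1\le r_k+Rr_k/\eta$. In particular $|d|_\infty\le2Rr_k/\eta$.

Hence the points of the grid $\nu^k+\frac{r_k}{2pR}\mathbb Z^p$ lying in $N_k$ can be listed with at most $(1+8pR^2/\eta)^p$ linear programs. They include $\nu^k$. Let $\nu^{k+1}$ be one of them with least coordinate sum.

Suppose that $\Psi_{R_{k+1}}(\nu-\nu^{k+1})<-r_k/2$ for some $\nu\in U$. Rounding $\nu$ up to the grid gives $\nu'\in U$ with $\Psi_{R_{k+1}}(\nu'-\nu^{k+1})<0$. Then $\nu'\in N_k$ by subadditivity, and $\nu'$ has a smaller coordinate sum than $\nu^{k+1}$. This contradiction proves (2) for $k+1$.

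All grid points used have polynomial bit size. Any $x\in K$ with $F(x)\le\nu^n$ is $(R,\varepsilon)$-proper, by (2) and the monotonicity of $\Psi_R$. □

## 4. Multipliers smaller than $\kappa$

The construction rests on two observations. Lowering one ratio at denominator $\kappa$ while raising another by the same amount at denominator $1$ contributes $R-\kappa<0$ to $\Psi_R(t)$. Changing a denominator at a constant ratio contributes nothing. We chain many such steps to obtain an amplifier, which pushes each node of a circuit to its correct value.

**Proposition 4.1.** *Fix rationals $1\le R<\kappa$. There is $c>0$ with the following property. From a Pure-Circuit instance $\Gamma$ one can construct in polynomial time a linear instance with $|f_i|\le1$ on $K$, together with a polynomial-time map decoding points of $K$ into assignments. If $x\in K$ does not decode to a solution of $\Gamma$, then there is $y\in K$ such that*

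$$\Psi_R(t(x,y))\le-c,$$

*and $(f_i(y),g_i(y))=(f_i(x),g_i(x))$ for all but at most six indices $i$.*

*Proof.* Define the constants

$$\Delta=\kappa-R,\quad W=\frac{8\kappa(4R\kappa+1)}{\kappa-1},\quad N=\Big\lceil\frac{8RW}{\Delta}\Big\rceil,\quad \eta=\frac{\Delta}{16R\kappa^2},\quad m=\frac{\eta}{N+1}.$$

Note that $\eta\le1/16$.

*The feasible set.* A *state* is a pair $(k,\sigma)$ with $k\in\{0,\dots,N\}$ and $\sigma=\pm1$. A point of $K$ consists of one probability distribution $\mu^v$ on the states for each node $v$. Put

$$z_v=\sum_{k,\sigma}\frac kN\,\mu^v(k,\sigma).$$

Decode $v$ as $0$ if $z_v\le1/8$, as $1$ if $z_v\ge7/8$, and as $\bot$ otherwise.

For the output $w$ of a NOR gate with inputs $u,v$, let $\ell_w=\frac12-z_u-z_v$. For the outputs $v,w$ of a PURIFY gate with input $u$, let $\ell_v=z_u-\frac14$ and $\ell_w=z_u-\frac34$. Inspection of the two gates shows that the decoded assignment is a solution whenever every node satisfies

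$$\ell_v\ge\tfrac18\ \Longrightarrow\ z_v\ge\tfrac78,\qquad\qquad \ell_v\le-\tfrac18\ \Longrightarrow\ z_v\le\tfrac18. \tag{3}$$

*The objectives.* For $1\le j\le N$ and a state $(k,\sigma)$, define the indicators

$$s_j=\mathbf 1[j\le k],\qquad d_j=\mathbf 1[j\le k-\sigma].$$

Each node $v$ has objectives $A_j,B_j$ $(1\le j\le N)$ with the following values at a state.

| | denominator | ratio |
|---|---|---|
| $A_j$ | $\kappa-(\kappa-1)d_j$ | $1-s_j$ |
| $B_j$ | $1+(\kappa-1)d_j$ | $s_j$ |

The numerator at a state is the product of the two entries. Numerators and denominators are extended linearly to $\mu^v$, so these ratios stay in $[0,1]$. The node also has a *control objective*, with numerator $W\ell_v$ and denominator $1+(\kappa-1)\sum_k\mu^v(k,1)$.

*The improving move.* Suppose that (3) fails at $v$. The reflection $(k,\sigma)\mapsto(N-k,-\sigma)$ exchanges $A_j$ with $B_{N+1-j}$ and replaces $z_v$ by $1-z_v$. The estimates below for the control objectives are unaffected when the sign of $\ell_v$ and the direction of the move are both reversed. We may therefore assume that $\ell_v\ge1/8$ and $z_v<7/8$.

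Write $\mu=\mu^v$. We obtain $y$ by moving mass $m$ between two states of $v$, and we use the identity

$$t_i(x,y)=\big(f_i(y)-f_i(x)\big)-F_i(x)\big(g_i(y)-g_i(x)\big).$$

In particular, if $A_j$ or $B_j$ has the same ratio $\rho$ at both states, then its term satisfies

$$|t_i(x,y)|\le m\kappa\,|\rho-F_i(x)|. \tag{4}$$

**Case 1: $\mu(k,-1)\ge m$ for some $k$.** Move mass $m$ from $(k,-1)$ to $(k,1)$. Neither $z_v$ nor any $s_j$ changes, and $d_j$ changes only for $j\in\{k,k+1\}$. By (4), the at most four corresponding objectives contribute at most $4R\kappa m$ to $\Psi_R(t(x,y))$.

The denominator of the control objective of $v$ increases by $(\kappa-1)m$, and its ratio at $x$ is at least $W/(8\kappa)$. It therefore contributes at most $-(4R\kappa+1)m$. Nothing else changes, so $\Psi_R(t(x,y))\le-m$.

**Case 2: $\mu(k,-1)<m$ for all $k$.** Let $k$ be the least index with $\mu(k,1)\ge m$. It exists because $2(N+1)m=2\eta<1$. The states $(k',1)$ with $k'\ge k$ carry mass at least $1-2\eta\ge7/8$. Since $z_v<7/8$, we have $k<N$.

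Move mass $m$ from $(k,1)$ to $(k+1,1)$. Only the following objectives change.

- $A_{k+1}$ and $B_{k+1}$. Here $d_{k+1}=0$ at both states, while $s_{k+1}$ passes from $0$ to $1$. Their terms are $-\kappa m$ and $m$, so together they contribute $-\Delta m$.
- $A_k$ and $B_k$, if $k\ge1$. Here $s_k=1$ at every state $(k',1)$ with $k'\ge k$. Each of the two ratios at $x$ is therefore within $2\eta\kappa$ of its value at these states. By (4), they contribute at most $4R\eta\kappa^2m=\Delta m/4$.
- At most two control objectives of other nodes. Their numerators change by $\pm Wm/N$ and their denominators are unchanged. They contribute at most $2RWm/N\le\Delta m/4$.

Hence $\Psi_R(t(x,y))\le-\Delta m/2$.

Finally, divide all numerators by $2W$. This gives $|f_i|\le1$, and the proposition holds with $c=m\min\{1,\Delta/2\}/(2W)$. □

**Theorem 4.2.** *Fix rationals $\kappa>1$ and $R\ge1$. Then $\mathrm{MULT}(\kappa,R)$ is PPAD-complete if $R<\kappa$. It is solvable in polynomial time, even with $\varepsilon=0$, if $R\ge\kappa$. The hardness persists for $0\le f_i\le g_i$ and an accuracy $\varepsilon$ depending only on $\kappa$ and $R$.*

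*Proof.* The upper bounds are Theorem 3.1 and Proposition 3.2. If $R<\kappa$, Lemma 2.2 shows that every $(R,c/2)$-certified point of the instance in Proposition 4.1 decodes to a solution of $\Gamma$. Replacing $f_i$ by $(f_i+g_i)/2$ and halving $\varepsilon$ gives the last assertion. □

## 5. Trade-offs smaller than $\kappa^2$

Lemma 2.2 loses a factor $\kappa$ in passing from multipliers to trade-offs. We show that an efficient algorithm cannot avoid this loss. Each objective will be replaced by many copies, whose denominators can be spread to the extremes $1$ and $\kappa$ if a given formula is satisfiable.

For a finite set $J$, equip $\mathbb R^J$ with the inner product $\langle u,w\rangle=|J|^{-1}\sum_ju(j)w(j)$ and its norm. Write $\mathsf m(S)=|S|/|J|$, and identify scalars with constant vectors.

The next lemma imposes the constraints of label cover linearly and then encodes labels by coordinate functions. We borrow this device from hardness proofs for norm maximization; see [3].

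**Lemma 5.1.** *Fix an integer $q\ge3$ and a rational $\delta\in(0,1)$, and put $\beta=1/q$. From a 3-CNF formula $\varphi$ one can construct in polynomial time a finite set $J$ and a polytope $Q\subset[0,1]^J$ containing $\beta$, given as an affine image of a polytope defined by linear inequalities, such that:*

i) *if $\varphi$ is unsatisfiable, then $\|\xi-\beta\|\le\delta$ for all $\xi\in Q$;*

ii) *if $\varphi$ is satisfiable, then for any three vectors $c_1,c_2,c_3$ of norm at most $1$ there is $\xi\in Q\cap\{0,1\}^J$ with $|\langle c_l,\xi-\beta\rangle|\le\delta$ for $l=1,2,3$.*

*Proof.* Apply Theorem 2.4 with $\gamma=\delta^2$, and put $n=\lceil3/\delta^2\rceil$. Replace $L,L'$ by $\tilde L=L\times\{1,\dots,n\}$ and $\tilde L'=L'\times\{1,\dots,n\}$, and let $\pi_e$ preserve the second coordinate. If $\varphi$ is unsatisfiable, a labelling still satisfies at most $\delta^2|E|$ edges, as one sees by forgetting that coordinate.

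Consider families of nonnegative measures $P_v$ of mass at most $1$, one on the label set of each vertex. Require that $\pi_e$ map $P_v$ to $P_{v'}$ for every edge $e=(v,v')$. These families form a polytope containing $0$.

Let $J=E\times\mathbb Z_q^{\tilde L'}$. For $b\in\tilde L'$ and $\omega\in\mathbb Z_q^{\tilde L'}$, put $\chi_b(\omega)=\mathbf 1[\omega_b=0]-\beta$. Let $Q$ be the set of vectors

$$\xi(e,\omega)=\beta+\sum_bP_{v'}(b)\chi_b(\omega),\qquad e=(v,v').$$

Each entry is a convex combination of $0$, $1$ and $\beta$. Under the uniform measure on $\omega$, the $\chi_b$ are orthogonal and have norm at most $1$.

i) Orthogonality gives

$$\|\xi-\beta\|^2\le\frac1{|E|}\sum_{(v,v')\in E}\ \sum_bP_{v'}(b)^2 .$$

Label the vertices independently according to the measures $P_v$, assigning any missing mass arbitrarily. The edge $(v,v')$ is satisfied with probability at least $\sum_bP_{v'}(b)^2$. Thus the right-hand side is at most $\delta^2$.

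ii) Take a labelling by $L,L'$ that satisfies all edges, and append the second coordinate $r$ to every label. The corresponding Dirac measures give a vector $\xi^r\in Q\cap\{0,1\}^J$. The vectors $\xi^r-\beta$ $(1\le r\le n)$ are orthogonal and have norm at most $1$. By Bessel's inequality,

$$\sum_{r=1}^n\sum_{l=1}^3\langle c_l,\xi^r-\beta\rangle^2\le3 .$$

Some $r$ therefore has the required property. □

We now describe the replication. Put

$$a=1+\beta(\kappa-1),\qquad b=\kappa-\beta(\kappa-1).$$

Start from a *base* linear instance with $a\le g_i\le b$ and $|f_i|\le1$ on $K$, and let $\theta_i(x)=(g_i(x)-a)/(b-a)$. For $\theta\in[0,1]$ define

$$H(\theta)=\Big\{1+(\kappa-1)\big((1-\theta)\xi+\theta(1-\xi')\big):\ \xi,\xi'\in Q\Big\}\subset[1,\kappa]^J .$$

The feasible points of the *lifted instance* are the tuples $(x,(u_i,w_i)_{i\le p})$, with $x\in K$ and $u_i,w_i\in\mathbb R^J$, such that

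$$w_i\in H(\theta_i(x)),\qquad -2w_i\le u_i\le2w_i,\qquad \langle u_i,1\rangle=f_i(x). \tag{5}$$

Its objectives are the $p|J|$ ratios $u_i(j)/w_i(j)$.

This is a linear instance of polynomial size once the variables defining $Q$ are kept as auxiliary coordinates. Indeed, if $\{P:MP\le h\}$ is a nonempty polytope, its multiple by $\theta\ge0$ is $\{P:MP\le\theta h\}$.

For the vector $w\in H(\theta_i(x))$ given by $\xi,\xi'$, we have

$$w-g_i(x)=(\kappa-1)\big((1-\theta_i(x))(\xi-\beta)-\theta_i(x)(\xi'-\beta)\big). \tag{6}$$

In particular, the constant vectors $w_i=g_i(x)$ and $u_i=f_i(x)$ satisfy (5).

Call a feasible tuple *flat* if $\|w_i-g_i(x)\|\le\kappa\delta$ for all $i$. Flatness can be tested in polynomial time. By (6) and Lemma 5.1 i), **if $\varphi$ is unsatisfiable, every feasible tuple is flat.**

**Lemma 5.2.** *Assume that $\delta\le\beta/(640\kappa^2)$ and that $\varphi$ is satisfiable. Take a flat tuple with base point $x$, an index $i$ and a point $y\in K$, and put $\rho=u_i/w_i$. Then there is a number $\tau$ with*

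$$|\tau-t_i(x,y)|\le4\kappa^2\delta$$

*and the following property. Whenever $\tau=\tau_1-\tau_2$ with $\tau_1,\tau_2\in[0,\beta/80]$, there is a pair $(u',w')$ that satisfies (5) for the index $i$ at $y$, and for which*

$$\frac1{|J|}\sum_{j\in J}\psi_R\Big(\frac{u'(j)}{w'(j)}-\rho(j)\Big)=\frac R\kappa\,\tau_1-\tau_2 .$$

*Proof.* We have $\rho\in[-2,2]^J$ and $\langle w_i,\rho\rangle=f_i(x)$. Flatness and $g_i(x)\ge1$ give

$$|\langle\rho,1\rangle-F_i(x)|\le2\kappa\delta\le\tfrac1{10}. \tag{7}$$

Hence $|\langle\rho,1\rangle|\le11/10$. It follows that each of the sets $I_1=\{\rho\le3/2\}$ and $I_2=\{\rho\ge-3/2\}$ has measure at least $(\frac32-\frac{11}{10})/\frac72>\frac1{10}$.

Apply Lemma 5.1 ii) to $\rho/2$, $\mathbf 1_{I_1}$, $\mathbf 1_{I_2}$ to obtain $\xi$. Apply it again to $\rho/2$, $\xi\mathbf 1_{I_1}$, $(1-\xi)\mathbf 1_{I_2}$ to obtain $\xi'$. The disjoint sets

$$J_1=I_1\cap\{\xi=1,\ \xi'=0\},\qquad J_2=I_2\cap\{\xi=0,\ \xi'=1\}$$

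then both have measure at least $\beta(1-\beta)/10-2\delta\ge\beta/40$.

Let $w'\in H(\theta_i(y))$ be given by $\xi,\xi'$. Then $w'=\kappa$ on $J_1$ and $w'=1$ on $J_2$. By (6), we also have $|\langle w'-g_i(y),\rho\rangle|\le2\kappa\delta$. Set $\tau=f_i(y)-\langle w',\rho\rangle$. Using (7), we obtain

$$|\tau-t_i(x,y)|\le g_i(y)\,|F_i(x)-\langle\rho,1\rangle|+2\kappa\delta\le4\kappa^2\delta .$$

Given $\tau_1$ and $\tau_2$, define

$$\rho'=\rho+\frac{\tau_1}{\kappa\,\mathsf m(J_1)}\mathbf 1_{J_1}-\frac{\tau_2}{\mathsf m(J_2)}\mathbf 1_{J_2},\qquad u'=w'\rho' .$$

Both coefficients are at most $1/2$, so $\rho'\in[-2,2]^J$. Moreover,

$$\langle u',1\rangle=\langle w',\rho\rangle+\tau_1-\tau_2=f_i(y).$$

Thus (5) holds, and the stated formula follows from the definition of $\rho'$. □

**Theorem 5.3.** *Fix rationals $\kappa>1$ and $R\ge1$. The problem $\mathrm{TRADE}(\kappa,R)$ is*

i) *NP-hard if $R<\kappa$;*

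ii) *PPAD-complete under polynomial-time Turing reductions if $\kappa\le R<\kappa^2$;*

iii) *solvable in polynomial time, even with $\varepsilon=0$, if $R\ge\kappa^2$.*

*The hardness persists for $0\le f_i\le g_i$ and an accuracy $\varepsilon$ depending only on $\kappa$ and $R$.*

*Proof.* Assertion iii) is Theorem 3.1.

i) Take $q=3$ and $\delta=(1-R/\kappa)\beta/(1280\kappa^2)$. As base instance take a single point, with $p=1$, $f_1=0$ and $g_1=a$.

Suppose that $\varphi$ is satisfiable, and consider a flat tuple. Apply Lemma 5.2 with $y=x$, so that $|\tau|\le4\kappa^2\delta\le\beta/160$. Choose $\tau_2=\beta/160$ and $\tau_1=\tau_2+\tau$. Then

$$\frac R\kappa\tau_1-\tau_2\le-\Big(1-\frac R\kappa\Big)\frac{\beta}{160}+4\kappa^2\delta=-\Big(1-\frac R\kappa\Big)\frac\beta{320}=:-2\varepsilon .$$

So no flat tuple is $(R,\varepsilon)$-proper. Consequently an $(R,\varepsilon)$-proper tuple, which always exists, is flat if and only if $\varphi$ is unsatisfiable. One such tuple decides satisfiability.

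ii) Membership in PPAD is Proposition 3.2. For hardness, put $R'=R/\kappa\in[1,\kappa)$ and fix $q$ so large that $b/a>R'$.

Given a Pure-Circuit instance $\Gamma$, apply Proposition 4.1 with $b/a$ and $R'$ in place of $\kappa$ and $R$, and let $c$ be the resulting constant. Multiply all denominators by $a$. This leaves $t(x,y)$ unchanged and gives a base instance with $|t_i(x,y)|\le2\kappa$. Put

$$\alpha=\frac{\beta}{320\kappa},\qquad \delta=\min\Big\{\frac\beta{640\kappa^2},\frac{\alpha c}{48\kappa^3}\Big\},\qquad \varepsilon=\frac{\alpha c}4 .$$

Form the lifted instance with an arbitrary formula $\varphi$.

*Claim.* If $\varphi$ is satisfiable, the base point $x$ of every flat $(R,\varepsilon)$-proper tuple decodes to a solution of $\Gamma$.

Suppose not. Take the point $y$ from Proposition 4.1 and replace it by $x+\alpha(y-x)$. Since $t(x,\cdot)$ is affine and vanishes at $x$, we now have

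$$|t_i(x,y)|\le\beta/160,\qquad \Psi_{R'}(t(x,y))\le-\alpha c .$$

For the indices with $(f_i(y),g_i(y))=(f_i(x),g_i(x))$, keep $(u_i,w_i)$. For each of the at most six other indices, apply Lemma 5.2 with $\tau_1,\tau_2$ equal to the positive and negative parts of $\tau$. This choice is allowed because $|\tau|\le\beta/80$. Such an index contributes

$$\psi_{R'}(\tau)\le\psi_{R'}(t_i(x,y))+4\kappa^3\delta .$$

We obtain a feasible tuple over $y$ for which the vector $d$ of changes in the objectives satisfies

$$\frac{\Psi_R(d)}{|J|}\le-\alpha c+24\kappa^3\delta\le-2\varepsilon .$$

This contradicts properness and proves the claim.

A call to $\mathrm{TRADE}(\kappa,R)$ on the lifted instance therefore has one of two outcomes. Either its base point solves $\Gamma$, or the flatness test decides whether $\varphi$ is satisfiable.

Use such calls for 3-CNF formulas expressing that a given partial assignment extends to a solution of $\Gamma$. If some call solves $\Gamma$, we are done. Otherwise every one of these formulas is decided correctly. Since $\Gamma$ has a solution, we then find one by fixing the nodes one at a time.

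Finally, all lifted ratios lie in $[-2,2]$. Replacing each ratio $\rho$ by $(\rho+2)/4$ and dividing $\varepsilon$ by $4$ gives the last assertion. □

Since $\kappa$ is arbitrary, we obtain the following consequence of Theorems 4.2 and 5.3.

**Corollary 5.4.** *Let $R\ge1$ be any constant. On linear instances with unrestricted $p$ and $\kappa$, no polynomial-time algorithm finds $(R,\varepsilon)$-proper points unless $\mathrm P=\mathrm{NP}$. None finds $(R,\varepsilon)$-certified points unless every PPAD problem is solvable in polynomial time.*

The following example shows that the linear program of Theorem 3.1 can attain both of its bounds on a very small instance.

**Example.** On $K=[0,1]$ consider

$$F_1(x)=\frac{1-x}{1+(\kappa-1)x},\qquad F_2(x)=\frac{x}{\kappa-(\kappa-1)x}.$$

A direct computation gives

$$t_1(x,y)=-\frac{\kappa(y-x)}{g_1(x)},\qquad t_2(x,y)=\frac{\kappa(y-x)}{g_2(x)} .$$

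Hence $\Phi\equiv0$, and the linear program may return any point of $K$.

At $\bar x=0$, the rule (1) forces $\lambda_2\ge\kappa\lambda_1$. The move to $y>0$ has gain-to-loss ratio $\kappa g_2(y)/g_1(y)$, which tends to $\kappa^2$ as $y\to0$. In contrast, $\bar x=1/2$ is both $(1,0)$-certified and $(1,0)$-proper. Theorems 4.2 and 5.3 show that improving on either of the values $\kappa$ and $\kappa^2$ by a fixed amount, on all linear instances, is PPAD-hard.
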